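# Capacity Scaling Laws for Scheduling over Doubly Correlated, Time Dependent MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multiple access channel in which the strongest of $K$ independent, backlogged users is scheduled, and each user's channel moves between states over time. For two states with Gaussian capacities, Shmuel, Cohen and Gurewitz proved that the scheduled capacity is asymptotically Gumbel. We treat the exact capacity of a Rayleigh MIMO channel with arbitrary, state dependent Kronecker correlation at both ends.

We show that this capacity always has a log-concave density and a log-concave cumulative hazard. Consequently, the scheduled capacity is within Kolmogorov distance $0.241\sum_j 1/\log N_j+1/\min_jN_j$ of a product of Gumbel laws, where $N_j>1$ is the mean number of users in state $j$. The bound does not depend on the dimensions, the SNRs or the correlation matrices. We also give the joint law over several slots under time correlated fading, and a law for populations in which every user has its own matrices, provided no user dominates. The Kronecker assumption cannot be dropped: the uniform law fails for a $2\times2$ channel with independent entries of unequal variances.

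## I. Introduction

A gateway serving many devices can raise its throughput by granting each slot to the device with the strongest channel. It can also let devices transmit only when their channel exceeds a threshold [2]. In both cases the throughput is set by the far upper tail of the capacity distribution, at probabilities of order $1/K$.

For Multiple-Input Multiple-Output (MIMO) links, this tail is usually replaced by a Gaussian one [3], [4]. Shmuel, Cohen and Gurewitz [1, Theorem 2] took this approach for a time dependent channel. In their model a user is Good with probability $p$ and Bad otherwise, and its capacity is Gaussian in each state. Assuming $\sigma_g>\sigma_b$, or $\sigma_g=\sigma_b$ and $\mu_g>\mu_b$, they proved that the largest capacity $M$ satisfies $P\{a_K(M-b_K)\le x\}\to \exp(-e^{-x})$, where

$$a_K=\frac{\sqrt{2\log K}}{\sigma_g},\qquad b_K=\mu_g+\sigma_g\left(\sqrt{2\log K}-\frac{\log\log K+\log(4\pi/p^2)}{2\sqrt{2\log K}}\right).\tag{1}$$

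They evaluated the expected throughput as $b_K+\gamma/a_K$, with $\gamma$ Euler's constant. Their theorem concerns one slot and fixed parameters, and carries no error bound. Maxima of mixtures were also studied in [5], and the rate $1/\log K$ for a single Gaussian is due to Hall [6].

The true tail, however, is not Gaussian [7], [8]. Gumbel limits without the Gaussian approximation are known for chi-square channel gains of fixed dimension [9], [10]. First-order $\log\log K$ laws are known for matrix channels [11], including the effect of transmit correlation in broadcast channels [12]. Heavy-tailed fading leads to other limits [13]. We know of no published extreme value law for the log-determinant under correlation at both ends. Here the eigenvalue density is hard to use, and it changes from user to user and from state to state.

### A. Main contributions

We first prove a shape theorem (Theorem 1). For all dimensions and all Kronecker correlation matrices, the Rayleigh MIMO capacity has a log-concave density and a log-concave cumulative hazard. The main idea is to move the receive correlation into the initial condition of a chain of rank-one updates.

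Our main result (Theorem 2) is a non-asymptotic law for the scheduled capacity and its mean. It allows any finite number of states, each occupied by more than one user on average, and any state dynamics with fixed marginals. It holds jointly over several slots when the fading correlation between slots is below one in modulus. Gaussian states are allowed, so Theorem 2 of [1] follows, with a rate. Theorem 3 covers users that all have different laws, provided each exceeds a given threshold only rarely.

We then examine the limits of these laws. For large arrays with bounded SNR and well-spread correlation spectra, the Gaussian constants are correct when the cube of $\log K$ is small compared with the number of antenna pairs. This range is sharp (Proposition 1). Without the Kronecker structure, no uniform Gumbel law holds (Proposition 2).

Section II describes the model. Section III studies the capacity of one user. Section IV gives the scaling laws under centralized and distributed scheduling, and Section V concludes.

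## II. System Model and Assumptions

We consider a slotted uplink with $K$ mutually independent, backlogged users. In slot $k$, user $i$ is in a state $J_i(k)\in\{1,\dots,d\}$. The state process is arbitrary, except that $p_{ij}=P(J_i(k)=j)$ does not depend on $k$. The stationary Gilbert–Elliott chain of [1] is one example. The mean number of users in state $j$ is $N_j=\sum_ip_{ij}$.

Independently of its states, user $i$ has $m\times n$ fading matrices $W_i(k)$. Their entries form independent copies of a circularly symmetric, unit variance Gaussian process in $k$. The correlation coefficient between distinct slots has modulus at most $\rho<1$. The model of [1] has $\rho=0$.

Each state is of one of two types. In a *Kronecker state*, the capacity is

$$C=\log\det(I+HH^*),\qquad H=A^{1/2}WB^{1/2}.\tag{2}$$

Here $A$ and $B$ are nonzero positive semidefinite matrices which depend on the state and absorb the SNR. In a *Gaussian state*, $C=\mu+\sigma\sqrt2\,\mathrm{Re}\,W_{11}$ with $\sigma>0$. All parameters may vary with $K$.

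We write $C_i(k)$ for the capacity of user $i$, and $M(k)=\max_iC_i(k)$. The cumulative hazard of a capacity is $L(t)=-\log P(C>t)$, and $L_j$ denotes that of state $j$. Finally, let $G(x)=\exp(-e^{-x})$ and
$$c_*=\tfrac12\max_{y>0}y^2G'(y)=0.240\ldots$$

## III. The Capacity Distribution

**Definition 1.** A law with support unbounded above is *regular* if it has a log-concave density and $\log L$ is concave on $\{L>0\}$.

For a regular law, $L$ is convex, because log-concave densities have log-concave tails [14]. It is also strictly increasing and continuously differentiable on $\{L>0\}$.

**Theorem 1.** *For all $m,n$ and all nonzero positive semidefinite $A,B$, the law of (2) is regular. Gaussian laws are regular as well.*

The proof is given in Appendix A. Regularity confines $L$ between two explicit curves. Let $\psi_r(x)=(e^{rx}-1)/r$ and $\psi_0(x)=x$.

**Lemma 1.** *For a regular law, let $L(u)=\ell>0$ and $x=L'(u)(t-u)$. Then for all real $t$,*

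$$x\le L(t)-\ell\le\psi_{1/\ell}(x),\qquad 0\le G(L(t)-\ell)-G(x)\le c_*/\ell.\tag{3}$$

*Proof.* The first two inequalities are the tangent bounds for $L$ and $\log L$ at $u$. With $y=\psi_r(x)$ and $v=ry>-1$,

$$0\le\partial_r\psi_r(x)=\frac{(1+v)\log(1+v)-v}{r^2}\le\begin{cases}y^2/2,&y\ge0,\\ y^2,&y<0.\end{cases}\tag{4}$$

For $y<0$ put $w=e^{-y}$. Since $\log w\le(w-1)/\sqrt w$,
$$y^2G'(y)\le(w-1)^2e^{-w}\le4e^{-3}<2G'(2)\le c_*.$$
Hence $0\le\partial_rG(\psi_r(x))\le c_*$. Integrate over $0<r<1/\ell$. ∎

We will also use the following consequence of $1-x^2\le(1-x)e^x\le1$. For $x_i\in[0,1]$ with sum $\tau$,

$$e^{-\tau}\Big(1-\sum_ix_i^2\Big)\le\prod_i(1-x_i)\le e^{-\tau}.\tag{5}$$

## IV. Scaling Law Under Time Dependent Channel

### A. Centralized Scheduling

When $N_j>1$, define
$$\ell_j=\log N_j,\qquad b_j=L_j^{-1}(\ell_j),\qquad a_j=L_j'(b_j).$$
Let $\xi_1,\dots,\xi_d$ be independent with distribution function $G$. The variable $\Xi=\max_j(b_j+\xi_j/a_j)$ has distribution function $\mathcal G(t)=\prod_jG(a_j(t-b_j))$.

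**Theorem 2.** *In the model of Section II, assume $N=\min_jN_j>1$, and let $\kappa=(1-\rho)/(1+\rho)$.*

*(a) For any $T$ distinct slots, labelled $1,\dots,T$, and any real $t_1,\dots,t_T$,*

$$-\frac1N\le P\big(M(k)\le t_k,\ 1\le k\le T\big)-\prod_{k=1}^T\mathcal G(t_k)\le Tc_*\sum_{j=1}^d\frac1{\ell_j}+\binom T2N^{-\kappa}.\tag{6}$$

*(b) Let $s_j=b_j-\ell_j/a_j$. For an absolute constant $C_0$,*

$$|E[M]-E[\Xi]|\le C_0\sum_{j=1}^d\frac1{a_j\ell_j}+e^{-N}\max_{j,j'}(s_j-s_{j'}).$$

*Proof.* Part (b) is proved in Appendix B. For (a), put
$$\tau_k=\sum_jN_je^{-L_j(t_k)},\qquad \tau=\sum_k\tau_k,\qquad \tau_*=\max_k\tau_k.$$
Given the states, user $i$ exceeds $t_k$ in slot $k$ with probability $X_{ik}=\exp(-L_{J_i(k)}(t_k))$. We have $X_{ik}\le\tau_k/N$ and $\sum_iE[X_{ik}]=\tau_k$. Let $y_i$ be the probability that user $i$ has at least one exceedance. The probability in (6) equals $\prod_i(1-y_i)$.

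For the lower bound, note that $y_i\le x_i:=\sum_kE[X_{ik}]\le\tau/N$. If $\tau\le N$, then (5) gives
$$\prod_i(1-y_i)\ge e^{-\tau}(1-\tau^2/N).$$
If $\tau>N$, this holds because the right side is negative. Thus the product is at least $e^{-\tau}-1/N$.

For the upper bound we use Gaussian hypercontractivity [15]. If $Z,Z'$ are jointly Gaussian standard real vectors with cross-covariance $rI$, $0\le r\le\rho$, then
$$P(Z\in S,\,Z'\in S')\le\big(P(Z\in S)P(Z'\in S')\big)^{1/(1+\rho)}.$$
This applies to $W_i(k)$ and $W_i(k')$ after one of them is multiplied by a phase. Given the states, user $i$ therefore exceeds in both slots with probability at most $(X_{ik}^{1+\kappa}+X_{ik'}^{1+\kappa})/2$. By Bonferroni's inequality,
$$0\le\tau-\sum_iy_i\le\binom T2\tau_*^{1+\kappa}N^{-\kappa}.$$
Also $\sum_iy_i\ge\tau_*$ and $\tau_*^{1+\kappa}e^{-\tau_*}\le1$. Hence
$$\prod_i(1-y_i)\le e^{-\sum_iy_i}\le e^{-\tau}+\binom T2N^{-\kappa}.$$

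Finally, $e^{-\tau}=\prod_k\prod_jG(L_j(t_k)-\ell_j)$. By Theorem 1 and Lemma 1, each factor exceeds $G(a_j(t_k-b_j))$ by an amount in $[0,c_*/\ell_j]$. All factors lie in $[0,1]$, so (6) follows. ∎

For this normalization, $c_*$ cannot be lowered. Take $d=m=n=1$, so that $L(t)=(e^t-1)/\mathrm{SNR}$ for $t>0$, and let $\ell=\log K$. As the SNR grows, $L(b+x/a)-\ell\to\psi_{1/\ell}(x)$. The error at $x$ then tends to $x^2G'(x)/(2\ell)+O(\ell^{-2})$.

For fixed $T$ and $d$, the slots decouple as soon as $(1-\rho)\log N\to\infty$, however slowly the states change. This condition is already necessary for a single Gaussian state with positive correlation $\rho$ [16].

In practice each user has its own correlation matrices, so $d$ is of order $K$ and Theorem 2 does not apply. The next bound depends neither on $d$ nor on the individual $N_j$.

**Theorem 3.** *In the model of Section II, fix a threshold $u$. Put $w_j=N_je^{-L_j(u)}$ and $h_j=L_j'(u)$. Assume $\ell=\min_jL_j(u)>0$ and $\lambda=\sum_jw_j\ge1$. Then*

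$$\sup_t\Big|P(M\le t)-\exp\Big(-\sum_jw_je^{-h_j(t-u)}\Big)\Big|\le\frac{(1+\log\lambda)^2}{\ell}+e^{-\lambda}.$$

Here $\lambda$ is the mean number of users above the threshold, and $e^{-\ell}$ bounds the exceedance probability in every state. The error vanishes when $\lambda\to\infty$ and $\log\lambda=o(\sqrt\ell)$.

*Proof.* For $t<u$, both terms lie in $[0,e^{-\lambda}]$. Let $t\ge u$ and $\tau=\sum_jN_je^{-L_j(t)}$. By (5),
$$0\le e^{-\tau}-P(M\le t)\le\tau e^{-\tau}e^{-\ell}\le1/\ell.$$
Put $y_j=\psi_r(h_j(t-u))\ge0$ and $\phi(r)=\sum_jw_je^{-y_j}$. By (3) and (4), $\phi(1/\ell)\le\tau\le\phi(0)$.

Under the probabilities $q_j=w_je^{-y_j}/\phi$, the mean of $e^{y_j}$ is $\lambda/\phi$. The function $(1+\log v)^2$ is concave on $[1,\infty)$, so Jensen's inequality gives
$$\sum_jq_jy_j^2\le(1+\log\lambda-\log\phi)^2.$$
Using (4) again,
$$\frac{d}{dr}e^{-\phi}\le\phi e^{-\phi}\big[(1+\log\lambda)^2+\log^2\phi\big]\le\frac{(1+\log\lambda)^2}{e}+2c_*\le(1+\log\lambda)^2.$$
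Thus $0\le e^{-\tau}-e^{-\phi(0)}\le(1+\log\lambda)^2/\ell$. Both $P(M\le t)$ and $e^{-\phi(0)}$ lie below $e^{-\tau}$ by at most this amount, which proves the claim. ∎

#### 1) The normalizing constants

In general $a_j$ and $b_j$ are defined implicitly. We evaluate them in two regimes. Let
$$z(\ell)=\sqrt{2\ell}-\frac{\log(4\pi\ell)}{2\sqrt{2\ell}}.$$

**Proposition 1.** *For a Kronecker state, let $b=L^{-1}(\ell)$ and $a=L'(b)$, with $\ell\to\infty$.*

*(i) Let $A,B$ be fixed, with decreasingly ordered eigenvalues $\alpha_i,\beta_i$. Put $r=\min(\operatorname{rank}A,\operatorname{rank}B)$ and $D=\prod_{i\le r}\alpha_i\beta_i$. Then*
$$a\sim\ell/r,\qquad b=r\log(\ell/r)+\log D+o(1).$$

*(ii) Let $m\le n$ and $\varrho=\|A\|\|B\|$. Assume that, for a fixed $c>0$, we have $c\le n\varrho\le1/c$ and $\operatorname{tr}A\operatorname{tr}B\ge c\,mn\varrho$. Let $\mu,\sigma^2$ be the mean and variance of $C$. If $\ell^3=o(mn)$, then*
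$$a\sim\sqrt{2\ell}/\sigma,\qquad b=\mu+\sigma z(\ell)+o(1/a).\tag{7}$$
*This can fail when $\ell^3/(mn)$ tends to a positive constant.*

The proof is given in Appendix C. With $\ell=\log(pK)$ and $p$ fixed, (7) agrees with (1) up to the stated errors.

**Corollary 1.** *Let the users be identically distributed, with fixed state laws and fixed positive state probabilities. Assume one of the following:*

- *there are two Gaussian states, Good ($g$) and Bad, ordered as in [1];*
- *all states are Kronecker, and a unique state $g$ maximizes $(r,D)$ lexicographically.*

*Then*
$$\sup_x|P(a_g(M-b_g)\le x)-G(x)|=O\Big(\frac1{\log K}\Big),\qquad E[M]=b_g+\frac{\gamma+O(1/\log K)}{a_g}.$$

*Proof.* Gaussian states satisfy (7), by Mills' ratio. Kronecker states satisfy Proposition 1(i). In both cases, for $j\ne g$, the ratio $a_g/a_j$ is bounded and $\Delta_j=a_g(b_g-b_j)\ge c\sqrt{\log K}$ for some $c>0$ and large $K$.

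Gumbel variables have exponential tails. So the variable $(a_g/a_j)\xi_j-\xi_g-\Delta_j$ is positive with probability $O(e^{-c'\Delta_j})$, and its positive part has mean $O(e^{-c'\Delta_j})$. We may therefore replace $\Xi$ by $b_g+\xi_g/a_g$ in Theorem 2. The term containing $e^{-N}$ is negligible, since $s_j=O(\sqrt{\log K})$. ∎

The first case is Theorem 2 of [1], with a rate and an error term for the mean. In the second case, the winning state is determined by ranks and eigenvalue products, rather than by the variance.

#### 2) Non-separable correlation

For one Kronecker state, Theorem 2 gives a Gumbel limit along every sequence of channels. This is false for general Rayleigh channels.

**Proposition 2.** *There are $2\times2$ channels $H_K$, with independent, centered, circularly symmetric Gaussian entries (one of them zero), with the following property. The maximum of $K$ independent copies of $\log\det(I+H_KH_K^*)$ converges, after an affine normalization, to the law $\exp(-e^{-x}-e^{-x/2})$. Hence no affine normalization gives a Gumbel limit.*

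The proof is given in Appendix D.

### B. Distributed Scheduling

Let the users be identically distributed, and choose $u$ so that $P(C_i>u)=1/K$. A user transmits at its capacity whenever it exceeds $u$, and succeeds if no other user transmits. Let $w_j,h_j$ be as in Theorem 3.

**Corollary 2.** *If every $N_j>1$, the expected throughput per slot is*
$$\Big(1-\frac1K\Big)^{K-1}\Big(u+\sum_j\frac{w_j\theta_j}{h_j}\Big),\qquad\text{where }\ \frac{\ell_j}{1+\ell_j}\le\theta_j\le1.$$

*Proof.* The throughput is $(1-1/K)^{K-1}E[C\mid C>u]$. Given an exceedance, the state is $j$ with probability $w_j$. Since $w_j\le1$, we have $L_j(u)\ge\ell_j$. Let $\theta_j$ be $h_j$ times the mean excess over $u$ in state $j$. By (3), (4) and Jensen's inequality,
$$1\ge\theta_j\ge\int_0^\infty e^{-\psi_{1/\ell_j}(x)}dx=\int_0^\infty\frac{e^{-y}\,dy}{1+y/\ell_j}\ge\frac{\ell_j}{1+\ell_j}.\qquad∎$$

## V. Conclusion

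We obtained the law of the scheduled capacity for Rayleigh channels with arbitrary Kronecker correlation, under changing states and time correlated fading. The error bounds are uniform in the dimensions and the correlation matrices, and this uniformity fails for non-separable correlation. We assumed independent, backlogged users and no line-of-sight component. Whether a uniform law holds for Rician fading remains open.

## Appendix A: Proof of Theorem 1

By unitary invariance we may take $A$ and $B$ diagonal. Deleting their zero eigenvalues, we may take them positive definite. In this appendix, order the eigenvalues of $B$ as $\beta_1\le\dots\le\beta_n$. With $w_l$ the columns of $W$, define
$$Y_k=A^{-1}+\sum_{l\le k}\beta_lw_lw_l^*,\qquad\text{so that}\qquad C=\log\det A+\log\det Y_n.$$

Let $\nu^{(k)}$ be the decreasingly ordered spectrum of $Y_k$. The vector $w_k$ is isotropic and independent of $Y_{k-1}$. Hence, given the past and $\nu^{(k-1)}=\nu$, the vector $\nu^{(k)}$ is distributed as the spectrum of

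$$\operatorname{diag}(\nu)+\beta_k\sqrt{\mathcal E}\sqrt{\mathcal E}^{\,T},\tag{8}$$

where $\mathcal E$ is a vector of $m$ independent unit exponentials. In particular, the spectra form a Markov chain.

### 1) The density is log-concave

Assume first that $A$ has distinct eigenvalues. The transition density of (8) is known [17], [18], and we recall its derivation. Write $|\nu|=\sum_i\nu_i$ and $V(\nu)=\prod_{i<j}(\nu_i-\nu_j)$. The new spectrum $\nu'$ satisfies
$$\prod_j\frac{\zeta-\nu'_j}{\zeta-\nu_j}=1-\sum_i\frac{\beta_k\mathcal E_i}{\zeta-\nu_i},\qquad\text{so}\qquad\beta_k\mathcal E_i=-\frac{\prod_j(\nu_i-\nu_j')}{\prod_{j\ne i}(\nu_i-\nu_j)}.$$
This is a bijection between the positive orthant and the interlacing set $\nu_1'>\nu_1>\dots>\nu_m'>\nu_m$.

We have $\partial\mathcal E_i/\partial\nu'_j=\mathcal E_i/(\nu_j'-\nu_i)$. By Cauchy's determinant, the Jacobian has modulus $\beta_k^{-m}V(\nu')/V(\nu)$. Taking traces in (8) gives $\beta_k|\mathcal E|=|\nu'|-|\nu|$. So the transition density on the interlacing set is
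$$\beta_k^{-m}\,\frac{V(\nu')}{V(\nu)}\,e^{-(|\nu'|-|\nu|)/\beta_k}.$$

The Vandermonde factors telescope. On the set where consecutive levels interlace, the joint density of $\nu^{(1)},\dots,\nu^{(n)}$ is proportional to
$$V(\nu^{(n)})\exp\Big(-\sum_kc_k|\nu^{(k)}|\Big),$$
where $c_k=1/\beta_k-1/\beta_{k+1}$ for $k<n$ and $c_n=1/\beta_n$. Our ordering makes every $c_k$ nonnegative.

Now pass to the coordinates $y=\log\nu$. The interlacing constraints remain linear, and the Jacobian is the exponential of a linear function. Each term $-c_ke^{y}$ is concave. Finally,
$$\log(e^{y_i}-e^{y_j})=y_j+\log(e^{y_i-y_j}-1)$$
is concave for $y_i>y_j$. The joint density in these coordinates is therefore log-concave.

The capacity $C=\log\det A+\sum_iy_i^{(n)}$ is affine in $y$. Marginals of log-concave densities are log-concave [14], so $C$ has a log-concave density.

Repeated eigenvalues follow by approximation. Log-concave laws are closed under weak limits, and a nondegenerate log-concave law on the line has a log-concave density [19]. The support of $C$ is $[0,\infty)$.

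### 2) An auxiliary inequality

For a Borel function $f:(0,\infty)^m\to[0,\infty]$, let $\mathcal I(f)=-\log E[e^{-f(\mathcal E)}]$. We use the convention $0\cdot\infty=0$. The next lemma serves only as a tool. It is in the spirit of the Prékopa–Leindler and Ehrhard inequalities [14], [20] and of [21], and its proof adapts the classical transport proof of the first.

**Lemma 2.** *Let $0<\theta<1$, and let $f_0,f_1$ be nonincreasing in each coordinate. Suppose that $f(x_0^{1-\theta}x_1^\theta)\ge f_0(x_0)^{1-\theta}f_1(x_1)^\theta$ for all $x_0,x_1$, with powers and products taken coordinatewise. Then $\mathcal I(f)\ge\mathcal I(f_0)^{1-\theta}\mathcal I(f_1)^\theta$.*

*Proof.* Applying $\mathcal I$ in one coordinate preserves monotonicity in the others. By induction it suffices to treat $m=1$. We may assume $I_e:=\mathcal I(f_e)>0$ for $e=0,1$.

The functions $k\int_x^{x+1/k}\min(f_e(s),k)\mathbf 1_{s\le k}\,ds$ lie below $f_e$ and converge to it almost everywhere. So we may assume that $f_e$ is continuous on $[0,\infty)$ and compactly supported. Define
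$$F_e(x)=-\log\int_0^\infty e^{-f_e(x+s)-s}\,ds.$$
Where $f_e>0$, we have $0<F_e<f_e$ and $F_e'=e^{F_e-f_e}-1\in(-1,0)$. Thus $F_e$ decreases from $I_e$ to $0$ across the support of $f_e$.

For $s\in[0,1]$, define $x_e(s)$ in that support by $F_e(x_e(s))=(1-s)I_e$. On $(0,1)$ we have $x_e'>I_e$ and
$$f_e(x_e)=(1-s)I_e-\log(1-I_e/x_e')=(1-s)I_e+\sum_{k\ge1}\frac{(I_e/x_e')^k}{k}.$$

Put $x=x_0^{1-\theta}x_1^\theta$ and $I=I_0^{1-\theta}I_1^\theta$. The arithmetic–geometric mean inequality gives $x'\ge(x_0')^{1-\theta}(x_1')^\theta>I$. Hölder's inequality, applied to the two series, then gives
$$f(x)\ge(1-s)I-\log(1-I/x').$$
Equivalently,
$$e^{-f(x)-x}x'\le-\frac{d}{ds}e^{-(1-s)I-x(s)}.$$
Integrating over $s\in(0,1)$ yields $\int_0^{x(1)}e^{-f(v)-v}dv\le e^{-I}-e^{-x(1)}$. The integral over $(x(1),\infty)$ is at most $e^{-x(1)}$. Hence $\mathcal I(f)\ge I$. ∎

### 3) The cumulative hazard is log-concave

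Fix $\beta>0$. Let $\Psi(y,x)$ be the decreasingly ordered logarithms of the eigenvalues of $\operatorname{diag}(e^y)+\beta\sqrt x\sqrt x^{\,T}$.

**Lemma 3.** *For each $q\le m$, the sum $\Psi_1+\dots+\Psi_q$ is convex in $(y,\log x)$ and nondecreasing in each coordinate.*

*Proof.* The matrix equals $QQ^*$, where $Q=[\operatorname{diag}(e^{y/2}),\ \sqrt{\beta x}\,]$. The sum equals $2\log\|\wedge^qQ\|$, where $\wedge^q$ denotes the $q$th compound matrix.

Let $(y,\log x)$ move along a real line, and extend its parameter to $\zeta\in\mathbb C$. The resulting $Q(\zeta)$ is entire and bounded on vertical strips. The phases in its last column can be removed by rescaling rows. The phases on its diagonal can then be removed by rescaling the first $m$ columns. Hence $\|\wedge^qQ(\zeta)\|$ depends only on $\mathrm{Re}\,\zeta$, and Hadamard's three lines theorem gives convexity.

As any one coordinate tends to $-\infty$, the sum stays bounded above. A convex function with this property is nondecreasing. ∎

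Call a Borel function $U:\mathbb R\times\mathbb R^m\to[0,\infty]$ *admissible* if $U(t,y)$ is symmetric and nonincreasing in $y$, and jointly log-concave in $(t,y)$.

Write $y\prec_wy'$ if, for every $q$, the sum of the $q$ largest entries of $y$ is at most that of $y'$. In this case $y$ lies coordinatewise below a convex combination of permutations of $y'$ [22]. So an admissible $U$ satisfies $U(t,y)\ge U(t,y')$.

We claim that admissibility is preserved by the map
$$(\mathcal T_\beta U)(t,y)=\mathcal I\big(U(t,\Psi(y,\cdot))\big).$$
Symmetry holds because $\mathcal E$ is exchangeable. By Lemma 3, $U(t,\Psi(y,x))$ is nonincreasing in $y$ and in $x$.

For log-concavity, let $(t,y,\log x)$ be the combination of two such triples, indexed by $0$ and $1$, with weights $1-\theta$ and $\theta$. Lemma 3 gives
$$\Psi(y,x)\prec_w(1-\theta)\Psi(y^0,x^0)+\theta\Psi(y^1,x^1).$$
Therefore
$$U(t,\Psi(y,x))\ge U(t^0,\Psi(y^0,x^0))^{1-\theta}\,U(t^1,\Psi(y^1,x^1))^\theta.$$
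Lemma 2 now shows that $\mathcal T_\beta U$ is log-concave, which proves the claim.

Let $U_0(t,y)=\infty$ if $\sum_iy_i\le t$, and $U_0(t,y)=0$ otherwise. This function is admissible. By the Markov property and (8),
$$L(t)=(\mathcal T_{\beta_1}\cdots\mathcal T_{\beta_n}U_0)\big(t-\log\det A,\ \log\nu^{(0)}\big).$$
Hence $L$ is log-concave.

Finally, take $m=1$, $A=1$ and $B=I_n$. Then $\sqrt n(C-\log n)$ converges to a standard Gaussian. Log-concavity of $L$ survives affine changes of variable and pointwise limits, so Gaussian laws are regular. ∎

## Appendix B: The Expected Throughput

We prove Theorem 2(b). The variables $\mathcal E_i=L_{J_i}(C_i)$ are independent unit exponentials, independent of the states. Define
$$\hat M=\max_i\big(s_{J_i}+\mathcal E_i/a_{J_i}\big).$$

We first compare $M$ with $\hat M$. If state $j$ is occupied, let $Z_j$ be the largest $\mathcal E_i$ among its users. By (3),
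$$0\le\hat M-M\le\sum_{j\text{ occupied}}\frac{Z_j-\ell_j-\ell_j\log(Z_j/\ell_j)}{a_j}.$$
The density of $Z_j$ at $y>0$ is
$$\sum_ip_{ij}e^{-y}\prod_{i'\ne i}(1-p_{i'j}e^{-y})\le e\,G'(y-\ell_j).$$
For $y\ge\ell_j/2$, the numerator is at most $(y-\ell_j)^2/\ell_j$. For $y<\ell_j/2$, it is at most $\ell_j\log(\ell_j/y)$, and $G'(y-\ell_j)\le\sqrt{N_j}e^{-\sqrt{N_j}}$. Each range contributes $O(1/\ell_j)$ to the mean of the numerator, with an absolute constant. Thus $E[\hat M-M]=O(\sum_j1/(a_j\ell_j))$.

We next integrate $|P(\hat M\le t)-\mathcal G(t)|$. Let state $j^*$ maximize $s_j$, and put $v_j=e^{-a_j(t-b_j)}$.

For $t\ge s_{j^*}$, the $i$th term of $\hat M$ exceeds $t$ with probability $x_i=\sum_jp_{ij}v_j/N_j$. We have $\sum_ix_i=\sum_jv_j$, and Jensen's inequality gives $\sum_ix_i^2\le\sum_jv_j^2/N_j$. By (5), the difference is at most $\sum_jv_j^2e^{-v_j}/N_j$. Its integral is at most $\sum_j1/(a_jN_j)$.

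Over $t<s_{j^*}$, the integral of $\mathcal G$ is at most
$$\frac1{a_{j^*}}\int_{N_{j^*}}^\infty\frac{e^{-v}}{v}\,dv\le\frac1{a_{j^*}N_{j^*}}.$$
In this range $\hat M\le t$ forces state $j^*$ to be empty, which has probability at most $e^{-N}$. Moreover, $\hat M\ge\min_js_j$. Adding these bounds and using $N_j\ge\ell_j$ completes the proof. ∎

## Appendix C: Proof of Proposition 1

Let $R=\|W\|_F^2$. It is a Gamma$(mn)$ variable, independent of the direction of $W$.

**Part (i).** The top homogeneous part of the polynomial $\det(I+HH^*)$ has degree $2r$ in $W$. It equals the product of the $r$ largest eigenvalues of $HH^*$. Compound matrix norms are submultiplicative, so by the arithmetic–geometric mean inequality this part is at most $D(R/r)^r$. Equality holds when $W$ is a multiple of a rank $r$ partial identity in the eigenbases of $A$ and $B$.

Thus the determinant is at most $(D+o(1))(R/r)^r$ as $R\to\infty$. For each $\varepsilon>0$, it is at least $(D-\varepsilon)(R/r)^r$ on a set of directions of positive measure. Since $-\log P(R>x)\sim x$, we get $L(t)\sim r(e^t/D)^{1/r}$. This gives $b$. It also gives $L(b+x)/\ell\to e^{x/r}$, so convexity yields $a/\ell\to1/r$.

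**Part (ii).** View $C$ as a function of a standard Gaussian vector $g\in\mathbb R^{2mn}$. The linear map $g\mapsto H$ has norm $\sqrt{\varrho/2}$.

As a function of $H$, the capacity has squared gradient norm $4\sum_i\lambda_i/(1+\lambda_i)^2\le m$, where $\lambda_i$ are the eigenvalues of $HH^*$. With $S=(I+HH^*)^{-1}$, its second derivative in a unit direction $Z$ is
$$2\operatorname{tr}(SZZ^*)-\|S^{1/2}(HZ^*+ZH^*)S^{1/2}\|_F^2\in[-4,2].$$
Hence, as a function of $g$, we have $|\nabla C|^2\le\varrho m/2$ and $\|\nabla^2C\|\le2\varrho$.

Let $\Lambda(s)=\log E[e^{s(C-\mu)}]$, and let $E_s$ denote expectation under the law tilted by $e^{sC}$. With $g'$ an independent copy of $g$, put
$$\Gamma(g)=\int_0^1\Big\langle\nabla C(g),\,E_{g'}\nabla C\big(vg+\sqrt{1-v^2}\,g'\big)\Big\rangle\,dv.$$
The Gaussian covariance identity [23] gives $\Lambda'(s)=sE_s[\Gamma]$ and $E[\Gamma]=\sigma^2$. The function $\Gamma$ is Lipschitz with constant $3\varrho\sqrt{\varrho m/2}$.

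By the Gaussian logarithmic Sobolev inequality, the tilted law has relative entropy $\mathcal H\le s^2\varrho m/4$. By the Gaussian transport inequality, the mean of a 1-Lipschitz function moves by at most $\sqrt{2\mathcal H}$ [24]. So $|E_s[\Gamma]-\sigma^2|\le\frac32\varrho^2m|s|$. Integrating, $X=(C-\mu)/\sigma$ satisfies

$$\big|\log E[e^{zX}]-z^2/2\big|\le\eta|z|^3,\qquad\eta=\varrho^2m/\sigma^3.\tag{9}$$

To bound $\sigma$ from below, use Gaussian integration by parts and then Cauchy–Schwarz:
$$\sigma\sqrt{mn}\ge\operatorname{Cov}(C,R)=E\sum_i\frac{\lambda_i}{1+\lambda_i}\ge\frac{(E\sum_i\lambda_i)^2}{E\sum_i(\lambda_i+\lambda_i^2)}\ge\frac{\operatorname{tr}A\operatorname{tr}B}{1+2n\varrho}.$$
The last step uses $E\sum_i\lambda_i=\operatorname{tr}A\operatorname{tr}B$ and $E\sum_i\lambda_i^2=(\operatorname{tr}A)^2\operatorname{tr}(B^2)+\operatorname{tr}(A^2)(\operatorname{tr}B)^2$. The hypotheses now give $\eta=O((mn)^{-1/2})$.

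Let $f$ be the density of $X$, and let $z\to\infty$ with $\eta z^3\to0$. By (9), the moment generating function of the density
$$f_z(y)=e^{z(z+y)}f(z+y)/E[e^{zX}]$$
converges to that of the standard Gaussian density $\varphi$. By Theorem 1, $f_z$ is log-concave. Weak convergence of log-concave densities to a continuous density is uniform [25, Proposition 2]. Hence $f_z\to\varphi$ uniformly, and
$$f(z)\sim\varphi(z),\qquad P(X>z)\sim\varphi(z)/z.$$
At $z=z(\ell)+x/z(\ell)$ with $x$ fixed, this gives $L(\mu+\sigma z)=\ell+x+o(1)$, which locates $b$ by monotonicity. At $z=(b-\mu)/\sigma$ it gives $a\sim z/\sigma$. This proves (7).

For sharpness, take $m=1$, $A=1$ and $B=I_n/n$. Then $C=\log(1+R/n)$, $\mu=\log2+O(1/n)$ and $\sigma=1/(2\sqrt n)+O(1/n)$. Let $z=z(\ell)$ satisfy $z^3/\sqrt n\to\delta>0$. Cramér's theorem [26] gives, for $1\le x=O(n^{1/6})$,
$$P(R>n+x\sqrt n)\sim e^{x^3/(3\sqrt n)}\int_x^\infty\varphi.$$
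So this probability equals $e^{-\ell}$ at $x=z+z^2/(3\sqrt n)+o(1/z)$. Expanding the logarithm,
$$\frac{b-\mu}{\sigma}=x-\frac{x^2}{4\sqrt n}+o(1/z)=z+\frac{\delta/12+o(1)}{z}.$$
This contradicts (7). ∎

## Appendix D: Proof of Proposition 2

Let $\ell=\log K$, and let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ be independent unit exponentials. Put
$$\bar F(v)=P(\mathcal E_2\mathcal E_3>v)=\int_0^\infty e^{-x-v/x}dx\sim\sqrt\pi\,v^{1/4}e^{-2\sqrt v}.$$
Choose $\varepsilon$ so that $2\bar F(\ell/\varepsilon)=e^{-\ell}$. Then $\varepsilon\sim4/\ell$.

Give the entries $H_{11},H_{12},H_{21},H_{22}$ the variances $\ell^2/\varepsilon,\ \ell,\ \ell,\ 0$. Then
$$\frac{\varepsilon}{\ell^2}\det(I+HH^*)=\mathcal E_1+\varepsilon\mathcal E_2\mathcal E_3+\frac\varepsilon{\ell^2}+\frac{\varepsilon(\mathcal E_2+\mathcal E_3)}{\ell}.$$
With probability tending to one, all $3K$ exponentials are below $2\ell$. The last two terms are then $o(1)$ for every user.

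For $t=\ell+x$ with $x$ fixed,
$$P(\mathcal E_1+\varepsilon\mathcal E_2\mathcal E_3>t)=e^{-t}+\int_0^te^{-y}\bar F\Big(\frac{t-y}\varepsilon\Big)dy.$$

On $y\le t/2$, the ratio $\bar F((t-y)/\varepsilon)/\bar F(t/\varepsilon)$ tends to $e^{y/2}$ pointwise. It is $O(e^{0.6y})$ uniformly, because $2/\sqrt{\varepsilon t}\to1$ and $1/(1+2^{-1/2})<0.6$. By dominated convergence, this range contributes $(2+o(1))\bar F(t/\varepsilon)\sim e^{-\ell-x/2}$.

The remaining range contributes $e^{-t}\int_0^{t/2}e^v\bar F(v/\varepsilon)\,dv$. Here $\bar F(v/\varepsilon)=O(e^{-1.8\sqrt{v/\varepsilon}})=O(e^{-1.2v})$, and the integrand tends to zero for each $v>0$. So this contribution is $o(e^{-t})$.

Therefore $K\,P(\mathcal E_1+\varepsilon\mathcal E_2\mathcal E_3>\ell+x)\to e^{-x}+e^{-x/2}$. Taking logarithms, $\ell\,(M-\log(\ell^3/\varepsilon))$ converges to the stated law. Since $\log(e^{-x}+e^{-x/2})$ is not affine, this law is not of Gumbel type. The convergence of types theorem gives the last claim. ∎
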